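# The price of omitting antiangiogenic therapy in the optimal control of prostate cancer growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations by Colli, Gomez, Lorenzo, Marinoschi, Reali and Rocca indicate that, in their phase-field model of prostate cancer, the optimal combination of a cytotoxic and an antiangiogenic drug makes almost no use of the second drug. We study how far this observation can be turned into a theorem.

Suppose first that the drug effects may vary in space and time. If the ceiling on the cytotoxic effect is raised by an explicit amount, omitting the antiangiogenic drug multiplies the optimal cost by at most $1+\kappa$. Here $\kappa$ is an explicit function of the maximal slope of the proliferation law, the nutrient uptake rates and the ratio of the drug penalties. No smaller function of these quantities works for all data and tracking targets. For the published parameters, $\kappa<0.003$.

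Suppose next that the effects depend on time only, the target is tumor-free, and the initial nutrient lies between its healthy and tumoral equilibrium levels. The same bound holds if the tumor does not deplete the nutrient. If it does, and the kinetics is bistable with a single nondegenerate threshold, as for the published parameters, there is no uniform bound. For every $N$ and every sufficiently small tumor diffusivity, we construct a domain, a horizon, an initial state and cost weights for which the antiangiogenic drug alone is more than $N$ times cheaper than every cytotoxic schedule. If net proliferation remains positive at the depleted nutrient level, one diffusivity serves for all $N$.

## 1. Introduction

The value of adding an antiangiogenic drug to the chemotherapy of advanced prostate cancer has been hard to establish. For instance, a phase III trial of bevacizumab added to docetaxel found no significant gain in overall survival [1]. A mathematical model allows the question to be posed exactly, by comparing the best combined therapy with the best cytotoxic monotherapy.

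Colli et al. introduced a phase-field model containing both drugs [2] and studied its optimal control [3]. They proved that optimal therapies exist and derived first order necessary conditions. In their simulations with equal drug penalties, the optimal antiangiogenic effect was negligible. This led them to suggest that the cytotoxic drug suffices for optimal performance.

The model has since been used to reconstruct early tumor states [4, 5] and to test numerical methods for optimal control [6]. For related phase-field models there are sufficient optimality conditions [7, 8]. There are also sparsity results, in which a nonsmooth penalty makes a control vanish [9, 10, 11]. Optimal combination schedules have been investigated for ordinary differential equations [12] and, numerically, for multiphase models [13]. We know of no earlier uniform bound, or impossibility result, for the ratio of the two optimal costs in a spatial tumor model.

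Here we show that the answer depends on how the drugs act. We call a therapy *distributed* if its effects depend on space and time, and *systemic* if they depend on time only. Both classes appear in [3].

For distributed therapies, the ratio is at most
$$
1+\kappa,\qquad \kappa=\frac{k_6}{k_7}\,\|m'\|_\infty^2\,\max_{0\le\theta\le1}\frac{\theta}{\big((1-\theta)\gamma_h+\theta\gamma_c\big)^2},
$$
provided that the monotherapy may exceed the cytotoxic ceiling by an explicit amount. In this formula $m$ is the net proliferation law, $\gamma_h,\gamma_c$ are the nutrient uptake rates, and $k_6,k_7$ are the drug penalties. The bound does not involve the diffusivities, the domain, the horizon, the initial state or the targets. It is the best bound depending only on the displayed quantities (Theorems 3.2 and 3.4).

For systemic therapies we consider a tumor-free target, bistable kinetics with one nondegenerate threshold, and initial nutrient between the two equilibrium levels. In this class, a bound uniform in the tumor diffusivity, the domain, the horizon, the initial state and the tumor weights exists if and only if the tumor does not deplete the nutrient (Theorems 4.1 and 4.2). The kinetics of [3] is depleting, and our counterexamples cover each of the three cost functionals simulated there.

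The counterexamples rest on the following mechanism. Near the threshold between extinction and growth, certain spatial patterns grow faster than uniform perturbations. On a slightly inhomogeneous tumor, a uniform dose excites these patterns, and the crests of an excited pattern survive. We prepare finitely many regions whose patterns are all cancelled by one antiangiogenic pulse. A Laplace transform argument shows that no cytotoxic schedule of comparable size cancels them all.

Several ingredients come from earlier work. Instabilities caused by a slowly diffusing activator go back to Turing [14]; see [15] for their nonlinear onset and [16] for an immobile activator. That diffusion can reverse the outcome of bistable kinetics is known from competition systems [17]. We also use a dissipation inequality in the sense of Willems [18], a Shilnikov boundary value problem [19], time-dependent analytic norms as in [20], and a front-like subsolution in the tradition of [21].

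Section 2 recalls the model. Section 3 treats distributed therapies, and Section 4 gives the results for systemic ones. The counterexamples are constructed in Section 5. Section 6 evaluates the results for the published parameters, and Section 7 discusses their scope. Appendix A contains two stability estimates.

## 2. Mathematical model

### 2.1. The state system

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded, connected, smooth domain, and let $Q_T=(0,T)\times\Omega$. The unknowns are the tumor phase field $\phi$, the nutrient $\sigma$ and the tissue concentration $p$ of prostate-specific antigen (PSA). Put $\gamma_{ch}=\gamma_c-\gamma_h$, $S_{ch}=S_c-S_h$, $\alpha_{ch}=\alpha_c-\alpha_h$, and
$$
\gamma(\theta)=\gamma_h+\gamma_{ch}\theta,\qquad \sigma_e(\theta)=\frac{S_h+S_{ch}\theta}{\gamma(\theta)} .
$$
The system of [2, 3] can be written as
$$
\phi_t-\lambda\Delta\phi=f_1(\phi,\sigma,U):=2M\phi(1-\phi)\big(2\phi-1+3m(\sigma)-3U\big),\tag{2.1}
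$$
$$
\sigma_t-\eta\Delta\sigma=f_2(\phi,\sigma,S):=\gamma(\phi)\big(\sigma_e(\phi)-\sigma\big)-S\phi,\tag{2.2}
$$
$$
p_t-D\Delta p+\gamma_pp=\alpha_h+\alpha_{ch}\phi .\tag{2.3}
$$
On $\partial\Omega$ we impose $\phi=0$ and no-flux conditions for $\sigma$ and $p$. The controls $U$ and $S$ are the cytotoxic and antiangiogenic effects. The constants $\lambda,\eta,D,M,\gamma_h,\gamma_c,\gamma_p,S_h,S_c$ are positive, and $\alpha_c>\alpha_h>0$. The proliferation law is
$$
m(\sigma)=m_0+L\sigma_r\arctan\frac{\sigma-\sigma_l}{\sigma_r},\qquad L,\sigma_l,\sigma_r>0,
$$
so that $0<m'\le L=m'(\sigma_l)$.

We always take $0\le\phi_0\le1$ and bounded nonnegative $\sigma_0,p_0$. By [2, Theorem 3.2], bounded controls with $S\le S_c$ determine a unique weak solution. It satisfies $0\le\phi\le1$, and $\sigma,p$ are bounded and nonnegative.

The equilibrium nutrient levels of healthy and tumoral tissue are
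$$
\sigma_h=S_h/\gamma_h,\qquad \sigma_c=S_c/\gamma_c .
$$
Let $I=\sigma_e([0,1])$ be the closed interval between them. We have
$$
\gamma(\theta)\sigma_e'(\theta)=S_{ch}-\gamma_{ch}\sigma_e(\theta)=\frac{\gamma_h\gamma_c(\sigma_c-\sigma_h)}{\gamma(\theta)} .\tag{2.4}
$$
We say that the tumor *depletes* the nutrient if $\sigma_c<\sigma_h$. If $\sigma_0$ takes values in $I$ and $S\ge0$, the maximum principle gives $\sigma\le\max I$. If moreover $S=0$, then $\sigma$ stays in $I$.

### 2.2. The two optimal control problems

The cost functional of [3] is
$$
J(U,S)=\sum_{i=1}^5k_i\,\mathcal C_i+\frac{k_6}2\|U\|^2+\frac{k_7}2\|S\|^2,
$$
where
$$
\mathcal C_1=\frac12\int_{Q_T}(\phi-\phi_Q)^2,\qquad \mathcal C_2=\frac12\int_\Omega(\phi(T)-\phi_\Omega)^2,\qquad \mathcal C_3=\int_\Omega\phi(T),
$$
$$
\mathcal C_4=\frac12\int_0^T\Big[\Big(\int_\Omega p\,dx-p_\Omega\Big)^+\Big]^2dt,\qquad \mathcal C_5=\int_\Omega p(T).
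$$
The targets $\phi_Q,\phi_\Omega,p_\Omega$ are square integrable. We assume $k_1,\dots,k_5\ge0$ and $k_6,k_7>0$. The norm is that of $L^2(Q_T)$ for distributed therapies and that of $L^2(0,T)$ for systemic ones.

Given $U_{\max}>0$ and $0<S_{\max}\le S_c$, we define, in either class,
$$
J_{\rm comb}=\inf\{J(U,S):0\le U\le U_{\max},\ 0\le S\le S_{\max}\},
$$
$$
J_{\rm mono}=\inf\{J(U,0):U\ge0\text{ bounded}\}.
$$
The monotherapy has no ceiling, so our lower bounds are not caused by a saturated constraint. Our upper bounds only use monotherapies satisfying
$$
0\le U\le U_{\max}+LS_{\max}/\gamma_c .\tag{2.5}
$$

## 3. Distributed therapies

Define
$$
(\theta_*,\Gamma^2)=\begin{cases}(\gamma_h/\gamma_{ch},\ 4\gamma_h\gamma_{ch})&\text{if }\gamma_c\ge2\gamma_h,\\ (1,\ \gamma_c^2)&\text{if }\gamma_c<2\gamma_h,\end{cases}
\qquad\qquad \kappa=\frac{k_6L^2}{k_7\Gamma^2},
$$
with $\Gamma>0$. The maximum of $\theta/\gamma(\theta)^2$ on $[0,1]$ equals $\Gamma^{-2}$ and is attained at $\theta_*$.

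**Lemma 3.1.** *Let $\beta=\gamma(\theta_*)/\theta_*$. For all $\theta\in[0,1]$ and $S,Z\in\mathbb R$,*
$$
2\beta\big(\theta SZ-\gamma(\theta)Z^2\big)\le S^2-\Gamma^2Z^2 .
$$

**Proof.** The left-hand side is affine in $\theta$, so it suffices to check the endpoints. At $\theta=0$ it is enough that $2\beta\gamma_h\ge\Gamma^2$. At $\theta=1$ we use $2\beta SZ\le S^2+\beta^2Z^2$, and it is enough that $\beta(2\gamma_c-\beta)\ge\Gamma^2$. Both conditions hold, since $\beta=2\gamma_{ch}$ if $\gamma_c\ge2\gamma_h$, and $\beta=\gamma_c$ otherwise. $\square$

**Theorem 3.2.** *For every admissible distributed therapy $(U,S)$ there is a monotherapy $\tilde U$ satisfying (2.5) that produces the same $\phi$ and $p$, with*
$$
k_6\|\tilde U\|^2\le(1+\kappa)\big(k_6\|U\|^2+k_7\|S\|^2\big).\tag{3.1}
$$
*In particular, $J_{\rm mono}\le(1+\kappa)J_{\rm comb}$.*

**Proof.** Let $(\phi,\sigma,p)$ be the state of $(U,S)$. Let $Z$ solve
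$$
Z_t-\eta\Delta Z+\gamma(\phi)Z=S\phi,\qquad Z(0)=0,\tag{3.2}
$$
with no-flux conditions. Since $\gamma(\phi)\ge\gamma_c\phi$, comparison gives $0\le Z\le S_{\max}/\gamma_c$. Testing (3.2) by $2\beta Z$ and applying Lemma 3.1, we obtain
$$
\Gamma\|Z\|\le\|S\|.\tag{3.3}
$$
Set
$$
\tilde\sigma=\sigma+Z,\qquad \tilde U=U+m(\tilde\sigma)-m(\sigma).\tag{3.4}
$$
Substitution shows that $(\phi,\tilde\sigma,p)$ is the state of $(\tilde U,0)$. Moreover $0\le\tilde U\le U+LZ$. This gives (2.5) and
$$
\sqrt{k_6}\,\|\tilde U\|\le\sqrt{k_6}\,\|U\|+\sqrt\kappa\,\sqrt{k_7}\,\|S\|.
$$
The Cauchy–Schwarz inequality yields (3.1). Since all the $\mathcal C_i$ are nonnegative, $J(\tilde U,0)\le(1+\kappa)J(U,S)$. $\square$

The same estimate bounds the antiangiogenic part of an optimal therapy.

**Corollary 3.3.** *If $(U^*,S^*)$ is an optimal distributed therapy with $U^*<U_{\max}$ a.e., then*
$$
\|S^*\|\le\frac{k_6L}{k_7\Gamma}\,\|U^*\|.
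$$

**Proof.** By [3, Theorem 4.4 and Remark 4.6], there are adjoint variables $w,z$ with the following properties. Put $\mathsf w=6M\phi^*(1-\phi^*)w$. Then $U^*$ and $S^*$ are the pointwise projections of $\mathsf w/k_6$ and $\phi^*z/k_7$ onto $[0,U_{\max}]$ and $[0,S_{\max}]$. Furthermore,
$$
-z_t-\eta\Delta z+\gamma(\phi^*)z=m'(\sigma^*)\mathsf w,\qquad z(T)=0,
$$
with no-flux conditions. Hence $\mathsf w\le k_6U^*$ and $k_7(S^*)^2\le S^*\phi^*z$. If $Z\geq0$ solves (3.2) for $(\phi^*,S^*)$, duality gives
$$
k_7\|S^*\|^2\le\int_{Q_T}S^*\phi^*z=\int_{Q_T}m'(\sigma^*)\,\mathsf wZ\le k_6L\|U^*\|\,\|Z\|.
$$
We conclude by (3.3). $\square$

**Theorem 3.4.** *Fix $\Omega$, $k_6,k_7$, the ceilings, and all coefficients except $\lambda$ and $\eta$. For $\theta\in(0,1]$ let*
$$
\kappa_\theta=\frac{k_6}{k_7}\,\frac{\theta\,m'(\sigma_e(\theta))^2}{\gamma(\theta)^2}.
$$
*For every $\kappa'\in(0,\kappa_\theta)$ there are $\lambda,\eta,T$, initial data, a target $\phi_Q$ and a weight $k_1$, with $k_2=\dots=k_5=0$, such that the distributed problem satisfies*
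$$
J_{\rm mono}>(1+\kappa')J_{\rm comb}.
$$
*If $\sigma_l=\sigma_e(\theta_*)$, then $\kappa_{\theta_*}=\kappa$. Hence the constant in Theorem 3.2 is the best one that depends only on $L,\gamma_h,\gamma_c$ and $k_6/k_7$.*

**Proof.** Choose $\Omega_1\subset\Omega$ with $|\Omega_1|=\theta|\Omega|$. Take $\phi_0=\mathbf 1_{\Omega_1}$, $\sigma_0=\sigma_e(\theta)$ and any $p_0$. For small $s>0$ consider the admissible therapy
$$
S=s\mathbf 1_{\Omega_1},\qquad U\equiv\frac{s\,\theta\,m'(\sigma_e(\theta))}{\kappa_\theta\,\gamma(\theta)} .
$$
It satisfies $k_7\|S\|^2=\kappa_\theta k_6\|U\|^2$. Let $(\phi,\sigma,p)$ be its state and set $\phi_Q=\phi$. For every $k_1$,
$$
J_{\rm comb}\le(1+\kappa_\theta)\frac{k_6}{2}\|U\|^2.\tag{3.5}
$$

With $\tilde U$ and $\tilde\sigma$ as in (3.4), we claim that
$$
\lim_{k_1\to\infty}J_{\rm mono}=\frac{k_6}2\|\tilde U\|^2.\tag{3.6}
$$
The control $\tilde U$ gives the upper bound. For the lower bound, take almost optimal monotherapies $U_n$ along a sequence $k_1\to\infty$. Their states satisfy $\phi_n\to\phi$ in $L^2(Q_T)$. The energy estimate for (2.2) then gives $\sigma_n\to\tilde\sigma$ in $L^2(Q_T)$.

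The sequence $U_n$ is bounded in $L^2(Q_T)$. If $U_\infty$ is a weak limit point, passing to the limit in (2.1) in the sense of distributions gives
$$
\phi(1-\phi)(U_\infty-\tilde U)=0 .
$$
The strong maximum principle gives $0<\phi<1$ in $Q_T$. Thus $U_\infty=\tilde U$, and weak lower semicontinuity proves (3.6).

It remains to compute $\tilde U$ as $\lambda\to0$ and $\eta\to\infty$, with $s$ and $T$ fixed. Since $\phi_0$ takes only the values $0$ and $1$, we have $|f_1|\le C|\phi-\phi_0|$. Duhamel's formula and Gronwall's lemma give $\phi\to\phi_0$ in $C([0,T];L^2(\Omega))$, uniformly in $\eta$.

The energy estimate for (2.2) bounds $\eta\|\nabla\sigma\|^2$ and $\eta\|\nabla\tilde\sigma\|^2$. Hence both functions approach their spatial means in $L^2(Q_T)$. Integrating their equations over $\Omega$ identifies the limits:
$$
\tilde\sigma\to\sigma_e(\theta),\qquad \sigma\to\sigma_e(\theta)-\frac{s\theta}{\gamma(\theta)}\big(1-e^{-\gamma(\theta)t}\big).
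$$
Letting next $T\to\infty$ and then $s\to0$, we find $\|\tilde U\|/\|U\|\to1+\kappa_\theta$. The assertion follows from (3.5) and (3.6). $\square$

## 4. Systemic therapies

The control (3.4) generally depends on $x$, even if $U$ and $S$ do not. A natural remedy is to replace it by a spatially constant majorant. This works when the tumor does not deplete the nutrient.

**Theorem 4.1.** *Assume that $\sigma_c\ge\sigma_h$, that $\sigma_0$ takes values in $I$, and that $\phi_Q=\phi_\Omega=0$. Then the systemic problem satisfies $J_{\rm mono}\le(1+\kappa)J_{\rm comb}$. Monotherapies obeying (2.5) suffice.*

**Proof.** Let $(U,S)$ be systemic and admissible, and define $Z,\tilde\sigma,\tilde U$ by (3.2) and (3.4). Let $\bar Z(t)$ solve
$$
\bar Z'=\max_{0\le\theta\le1}\big(\theta S-\gamma(\theta)\bar Z\big),\qquad \bar Z(0)=0 .
$$
It is a supersolution of (3.2), and $Z\le\bar Z\le S_{\max}/\gamma_c$. Lemma 3.1, applied at a maximizing $\theta$, gives $\Gamma\|\bar Z\|\le\|S\|$. Therefore the systemic control $U^\sharp=U+L\bar Z$ satisfies (2.5), (3.1) and $U^\sharp\ge\tilde U$.

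Let $(\phi^\sharp,\sigma^\sharp,p^\sharp)$ be the state of $(U^\sharp,0)$. Both $\sigma^\sharp$ and $\tilde\sigma$ stay in $I$. On $[0,1]\times I$, the function $f_1$ is nondecreasing in $\sigma$ and nonincreasing in $U$. By (2.4), $f_2(\cdot,\cdot,0)$ is nondecreasing in $\phi$ there.

We test the differences of the equations by $(\phi^\sharp-\phi)^+$ and $(\sigma^\sharp-\tilde\sigma)^+$. Gronwall's lemma shows that both functions vanish. Thus $\phi^\sharp\le\phi$, and (2.3) gives $p^\sharp\le p$. None of the terms $\mathcal C_i$ increases, so $J(U^\sharp,0)\le(1+\kappa)J(U,S)$. $\square$

We turn to depleting tumors. The spatially constant untreated equilibria with $0<\phi<1$ correspond to the zeros of
$$
H(\theta)=2\theta-1+3m(\sigma_e(\theta)).
$$

**Hypothesis (H).** We have $\sigma_c<\sigma_h$ and $H(0)<0<H(1)$. The function $H$ has exactly one zero $\bar\phi$ in $(0,1)$, and $H'(\bar\phi)>0$.

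We use the targets of the simulations in [3], namely
$$
\phi_Q=\phi_\Omega=0,\qquad p_\Omega=\alpha_h|\Omega|/\gamma_p,\qquad k_5=0.\tag{4.1}
$$

**Theorem 4.2.** *Fix all coefficients except $\lambda$, and assume (H). Fix also $k_6,k_7,U_{\max},S_{\max}$, a domain $\Omega_0$, and a nonzero vector $\mathbf k\in[0,\infty)^4$. For every $N\ge1$ there is $\lambda_N>0$ such that, for each $\lambda\in(0,\lambda_N]$, one can choose*

- *a dilation $\Omega=R\Omega_0$ and a horizon $T\ge1$,*
- *initial data with $\sigma_0$ valued in $I$ and $p_0=\alpha_h/\gamma_p$,*
- *a positive multiple $(k_1,\dots,k_4)$ of $\mathbf k$, and a number $\delta\in(0,S_{\max}]$,*

*for which the systemic problem with (4.1) satisfies*
$$
J_{\rm mono}>N\,J\big(0,\delta\mathbf 1_{(0,1)}\big)\ge N J_{\rm comb}.
$$
*If $m(\sigma_c)>0$, then $\lambda_N$ can be chosen independently of $N$.*

The proof occupies Section 5.

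**Remark 4.3.** The functionals $J_1,J_2,J_3$ simulated in [3] correspond to $\mathbf k=(1,1,0,1)$, $(0,1,0,1)$ and $(0,0,1,1)$. The ratio $k_7/k_6$ in Theorem 4.2 is arbitrary. Thus a heavy penalty on the antiangiogenic drug does not restore a uniform bound.

## 5. Construction of the counterexamples

We assume (H) throughout this section and write $s=\mathbf 1_{(0,1)}$. We first study solutions that are $2\pi$-periodic functions of $\xi=\sqrt\Lambda\,x_1$:
$$
\phi_t-\lambda\Lambda\phi_{\xi\xi}=f_1(\phi,\sigma,U),\qquad \sigma_t-\eta\Lambda\sigma_{\xi\xi}=f_2(\phi,\sigma,S).\tag{5.1}
$$
Here we allow $\lambda=0$, nonnegative $U\in L^2(0,\infty)$, and $0\le S(t)\le S_{\max}$. The rectangle $[0,1]\times[0,\sigma_h]$ is invariant, so continuous data in it give a unique global mild solution. For (5.1), $\|U\|$ denotes the norm in $L^2(0,\infty)$.

**Proposition 5.1.** *There is $\lambda_0>0$ with the following property. Suppose that*
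$$
\lambda=0,\qquad\text{or}\qquad m(\sigma_c)>0\ \text{ and }\ 0<\lambda\le\lambda_0.\tag{5.2}
$$
*For every $N\ge1$ there are $0<\delta\le\min\{S_{\max},1/N\}$, constants $T_0,c_0>0$, and finitely many problems (5.1), with parameters $\Lambda_i$ and $C^2$ initial data in $[0,1]\times I$, such that:*

*(i) Under $(0,\delta s)$, every solution $\phi^i$ tends uniformly to zero as $t\to\infty$.*

*(ii) For every $U\ge0$ with $\|U\|\le N\delta$, there is an index $i$ such that, under $(U,0)$, the mean of $\phi^i(t)$ is at least $c_0$ for all $t\ge T_0$.*

### 5.1. The threshold state

Set $\bar\sigma=\sigma_e(\bar\phi)$, $\bar\gamma=\gamma(\bar\phi)$, $q=\bar\phi(1-\bar\phi)$, $\vartheta=1-2\bar\phi$, and
$$
a=4Mq,\qquad b=6Mm'(\bar\sigma),\qquad c=q(\gamma_{ch}\bar\sigma-S_{ch}).
$$
By (2.4) and (H), the numbers $a,b,c$ are positive, and
$$
\sigma_e'(\bar\phi)=-\frac{c}{q\bar\gamma},\qquad a\bar\gamma-bc=2Mq\bar\gamma H'(\bar\phi)>0.\tag{5.3}
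$$
In the variables $y=\big((\phi-\bar\phi)/q,\ \sigma-\bar\sigma\big)$, the two reaction terms become
$$
(1+\vartheta y_1-qy_1^2)\big(ay_1+6M[m(\bar\sigma+y_2)-m(\bar\sigma)]-6MU\big),
$$
$$
-cy_1-\bar\gamma y_2-\gamma_{ch}qy_1y_2-S(\bar\phi+qy_1).
$$
Accordingly, we write (5.1) as
$$
y_t=\mathcal Ly+Q(y)+UE_1(y)+SE_2(y).\tag{5.4}
$$
The maps $Q,E_1,E_2$ are analytic near zero, and $Q(y)=O(|y|^2)$. The operator $\mathcal L$ acts on the $j$-th Fourier coefficient by the matrix $A(j^2\Lambda)$, where
$$
A(\Lambda)=\begin{pmatrix}a-\lambda\Lambda&b\\-c&-\bar\gamma-\eta\Lambda\end{pmatrix}.
$$

For $0\le\lambda\le\eta/2$, let $r=r(\Lambda)$ be the larger root of
$$
r+bc/r=a+\bar\gamma+(\eta-\lambda)\Lambda .
$$
It increases strictly with $\Lambda$. By (5.3), $r(0)>\max\{a,\bar\gamma\}$, and hence $r(0)^2>bc$. The eigenvalues and eigenvectors of $A(\Lambda)$ are
$$
\mu=a-\lambda\Lambda-\frac{bc}r,\quad e^+=\Big(1,-\frac cr\Big);\qquad\quad -\nu=a-\lambda\Lambda-r<0,\quad e^-=\Big(-\frac br,1\Big).
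$$
The coordinate of a vector along $e^+$ is its scalar product with $(1,b/r)/(1-bc/r^2)$. In particular, the eigenprojections are bounded uniformly in $\lambda$ and $\Lambda$.

Uniform perturbations grow at the rate $\mu_0=\mu(0)\in(0,a)$. Put $g=(a-\mu_0)/4$. Choose $\Lambda_0$ large and then $\lambda_0\le\eta/2$ small, so that
$$
\mu(\Lambda)\ge a-g\qquad\text{for }\Lambda\in K:=[\Lambda_0,2\Lambda_0],\quad 0\le\lambda\le\lambda_0 .\tag{5.5}
$$
We will decrease $\lambda_0$ once more in Lemma 5.5.

**Lemma 5.2.** *For every $\varrho>0$ there is a spatially constant untreated solution $W(t)$, $t\in\mathbb R$, of (5.4) with $|W(t)|\le\varrho^2e^{\mu_0t}$ for $t\le0$, along which $\phi\to0$ as $t\to\infty$.*

**Proof.** The origin is a saddle of the planar system. Take the branch of its unstable manifold with $W(t)=-e^{\mu_0t}(e^+(0)+o(1))$ as $t\to-\infty$. By (5.3) and $r(0)>\bar\gamma$, it starts in the region
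$$
0<\phi<\bar\phi,\qquad \sigma<\sigma_e(\phi).
$$
In this region $\phi'\le2M\phi(1-\phi)H(\phi)<0$. On the boundary $\sigma=\sigma_e(\phi)$ we have $(\sigma_e(\phi)-\sigma)'=\sigma_e'(\phi)\phi'>0$. The orbit therefore stays in the region, and $\phi\to0$. A time translation gives the stated bound. $\square$

### 5.2. The response of a pattern to the two drugs

Let $u\in L^2(0,\infty)$ be nonnegative. Let $v$ be the linear response of the threshold state when the therapy $(0,s)$ is replaced by $(u,0)$:
$$
v'=A(0)v+uE_1(0)-sE_2(0),\qquad v(0)=0 .
$$
It satisfies $|v(t)|\le C(1+\|u\|)e^{\mu_0t}$. For $\Lambda\in K$, put $\omega=\mu+\nu=r-bc/r$, which exceeds $\mu_0$. Define
$$
B(t)=Q''(0)(v(t),e^-)+u(t)E_1'(0)e^--s(t)E_2'(0)e^-,
$$
$$
\ell_\Lambda(u)=\frac1{1-bc/r^2}\int_0^\infty e^{-\omega t}\,(1,b/r)\cdot B(t)\,dt .
$$
Lemma 5.4 will show that $\ell_\Lambda(u)$ measures the growing pattern which this replacement creates out of a decaying one.

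Write $\zeta=b/r$. The explicit reaction terms give
$$
B_1=\vartheta\zeta\big[(r-a)v_1-v_1'\big]+6Mm''(\bar\sigma)v_2,\qquad B_2=-\gamma_{ch}q(v_1-\zeta v_2)-q\zeta s .
$$
Let a hat denote the Laplace transform at $\omega$, and put $c_1=a\vartheta+\gamma_{ch}q$. Since $r-\omega=c\zeta$, we obtain
$$
\Big(1-\frac{bc}{r^2}\Big)\ell_\Lambda(u)=6Mm''(\bar\sigma)\hat v_2-\zeta c_1\hat v_1+\zeta^2\big(c\vartheta\hat v_1+\gamma_{ch}q\hat v_2-q\hat s\big),\tag{5.6}
$$
where
$$
(\omega-a)\hat v_1-b\hat v_2=-6M\hat u,\qquad c\hat v_1+(\omega+\bar\gamma)\hat v_2=\bar\phi\,\hat s,\qquad \hat s=\frac{1-e^{-\omega}}\omega .\tag{5.7}
$$
Thus $\ell_\Lambda(u)$ is an affine function of $\hat u(\omega)$. In particular, it is weakly continuous in $u$.

**Lemma 5.3.** *Let $0\le\lambda\le\lambda_0$. For every nonnegative $u\in L^2(0,\infty)$ there is $\Lambda\in K$ with $\ell_\Lambda(u)\ne0$.*

**Proof.** Suppose not. As $\Lambda$ runs through $K$, the number $\omega$ runs through a nondegenerate interval, and
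$$
r=\tfrac12\big(\omega+\sqrt{\omega^2+4bc}\,\big).\tag{5.8}
$$
By analyticity, the right-hand side of (5.6) vanishes for all real $\omega>\mu_0$.

We have
$$
0\le\hat u(\omega)\le\|u\|\,(2\omega)^{-1/2}\qquad(\omega>0).\tag{5.9}
$$
As $\omega\to\infty$, it follows from (5.7) that
$$
\hat v_1=O(\omega^{-3/2}),\qquad \hat v_2=\bar\phi\,\omega^{-2}+O(\omega^{-5/2}),\qquad \zeta\sim b/\omega .
$$
The right-hand side of (5.6) is therefore $6Mm''(\bar\sigma)\bar\phi\,\omega^{-2}+O(\omega^{-5/2})$. This is a contradiction unless $m''(\bar\sigma)=0$.

In the remaining case, the identity becomes
$$
\frac{c_1r}{b}\,\hat v_1=c\vartheta\hat v_1+\gamma_{ch}q\hat v_2-q\hat s.\tag{5.10}
$$
Its right-hand side is asymptotic to $-q/\omega$. Hence $c_1\ne0$ and $\hat v_1\not\equiv0$. Eliminating $\hat v_2$ by (5.7), we get
$$
\Big[\Big(\frac{c_1r}b-c\vartheta\Big)(\omega+\bar\gamma)+\gamma_{ch}qc\Big]\hat v_1=-q(\omega+\gamma_h)\hat s .
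$$
The function (5.8) is holomorphic near the whole real axis. Thus $\hat v_1$ continues meromorphically along that axis, and by (5.7) so do $\hat v_2$ and $\hat u$. The bound (5.9) excludes a pole of $\hat u$ at zero. So $\hat u$ continues holomorphically across zero.

We now use Landau's theorem [22, Chapter II, Theorem 5b]: if the Laplace integral of a nonnegative function has a finite abscissa of convergence, that real point is a singularity of the transform. It follows that the integral defining $\hat u$ converges in a half-plane $\operatorname{Re}\omega>-\omega_0$ with $\omega_0>0$.

By (5.7), $\hat v_1$ and $\hat v_2$ are meromorphic in this half-plane. By (5.10), so is $r$. But $(2r-\omega)^2=\omega^2+4bc$ has a simple zero at $\omega=2i\sqrt{bc}$, which is impossible for the square of a meromorphic function. $\square$

### 5.3. Passage near the threshold

**Lemma 5.4.** *There are $C_0,\varrho_0>0$, depending only on the coefficients other than $\lambda$, with the following property. Fix $\varrho\in(0,\varrho_0]$, $\lambda\in[0,\lambda_0]$, $\Lambda\in K$, $G>0$ and $N\ge1$. For all sufficiently small $\delta>0$ there are a time $\tau$ and a $C^2$ initial datum in $[0,1]\times I$ such that:*

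*(i) Under $(0,\delta s)$, $\phi$ tends uniformly to zero as $t\to\infty$.*

*(ii) For every $u\ge0$ with $\|u\|\le N$ and $G|\ell_\Lambda(u)|\le2\varrho$, the solution under $(\delta u,0)$ satisfies*
$$
\big\|y(\tau)-G\ell_\Lambda(u)\,e^+\cos\xi\big\|_{C^2}\le C_0\varrho^2 .
$$

**Proof.** Constants $C$ depend only on the coefficients other than $\lambda$. Constants $C'$ may also depend on $\varrho,\lambda,\Lambda,G,N$. The symbol $o(\cdot)$ refers to $\delta\to0$ and is uniform in $u$ and in $t\in[0,\tau]$.

*Step 1: scales and norms.* Put $\tilde\mu=\mu-2g$. By (5.5), $\tilde\mu\ge\mu_0+g$. Define $\varepsilon$ and $\tau$ by
$$
\varepsilon=|\log\delta|^{-2},\qquad \varepsilon\delta e^{\tilde\mu\tau}=G.
$$
Then $\tau\sim|\log\delta|/\tilde\mu$, and
$$
\varepsilon\tau=o(1),\qquad \delta e^{\mu_0\tau}=o(\varepsilon),\qquad e^{-\alpha\tau}=o(\varepsilon)\ \text{ for each fixed }\alpha>0.\tag{5.11}
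$$

For $y=\sum_jy^{(j)}e^{ij\xi}$ and $0\le t\le\tau$, let
$$
\|y\|_t=\sum_{j\in\mathbb Z}(1+|j|)^2e^{2g(\tau-t)|j|}\,|y^{(j)}|.
$$
These norms control the $C^2$ norm. Their weights are submultiplicative. Hence the power series of $Q,E_1,E_2$ satisfy the usual Taylor and Lipschitz estimates on a fixed small ball, with constants independent of $t$ and $\tau$.

In these moving norms, the two eigencomponents of the $j$-th mode evolve at the shifted rates
$$
\mu(j^2\Lambda)-2g|j|\qquad\text{and}\qquad-\nu(j^2\Lambda)-2g|j| .
$$
The second rate is negative. The first equals $\mu_0$ for $j=0$, equals $\tilde\mu$ for $|j|=1$, and is at most $a-4g=\mu_0$ for $|j|\ge2$. Therefore
$$
\|e^{(t-t')\mathcal L}y\|_t\le Ce^{\tilde\mu(t-t')}\|y\|_{t'},\qquad 0\le t'\le t\le\tau.\tag{5.12}
$$
Both fixed point arguments below take place among real functions whose Fourier coefficients are continuous in time.

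*Step 2: the cured solution.* Given a forcing $F$, let $\mathcal GF$ be the following solution of $w_t=\mathcal Lw+F$. Its eigencomponents with nonpositive shifted rate vanish at $t=0$, and the others vanish at $t=\tau$. Integrating each component from the time at which it vanishes gives
$$
\sup_t\|\mathcal GF(t)\|_t\le C\int_0^\tau\|F(t)\|_t\,dt .
$$
Let $W_\tau(t)=W(t-\tau)$, with $W$ from Lemma 5.2. Consider the free solution
$$
w_0(t)=\varepsilon e^{-2g\tau-\nu t}\,e^-\cos\xi,\qquad \|w_0(t)\|_t\le C\varepsilon e^{-2gt}.
$$
On the ball $\sup_t\|w-w_0\|_t\le\varepsilon$, define the map
$$
w\mapsto w_0+\mathcal G\big[Q(W_\tau+w)-Q(W_\tau)+\delta sE_2(W_\tau+w)\big].
$$
Its Lipschitz constant is at most
$$
C\int_0^\tau(|W_\tau|+\varepsilon+\delta s)\,dt\le C\varrho^2+o(1),
$$
which is below $1/2$ for small $\varrho_0$ and $\delta$. It moves $w_0$ by at most
$$
C\int_0^\tau\big(\varepsilon|W_\tau|e^{-2gt}+\varepsilon^2e^{-4gt}+\delta s\big)\,dt=o(\varepsilon).
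$$
It therefore has a fixed point. We obtain a solution of (5.4) under $(0,\delta s)$ of the form
$$
y^*(t)=W_\tau(t)+w_0(t)+o(\varepsilon)\qquad\text{in the norm }\|\cdot\|_t .\tag{5.13}
$$
We take $y^*(0)$ as the initial datum. It tends to zero with $\delta$, so the corresponding $(\phi_0,\sigma_0)$ lies in $[0,1]\times I$.

To prove (i), choose $\theta_0\in(0,1)$ with $2\theta_0+H(0)<0$. Since $\sigma\le\sigma_h$, comparison shows that $\phi$ decays exponentially once $\phi\le\theta_0$ everywhere. The orbit $W$ reaches $\phi<\theta_0/2$ in finite time. Moreover $y^*(\tau)\to W(0)$ uniformly, and the controls vanish after $\tau>1$. Continuous dependence on the data gives (i).

*Step 3: the leading term under a monotherapy.* We seek the solution under $(\delta u,0)$ in the form $y=y^*+\delta v+\chi$. Then $\chi(0)=0$ and
$$
\chi_t-\mathcal L\chi=Q(y)-Q(y^*)+\delta u\big(E_1(y)-E_1(0)\big)-\delta s\big(E_2(y^*)-E_2(0)\big).
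$$
Write the right-hand side as $F_0+F_1+F_2[\chi]$. Here $F_0+F_1$ is its value at $\chi=0$, and
$$
F_0=\delta\varepsilon e^{-2g\tau-\nu t}B(t)\cos\xi=Ge^{-\mu\tau-\nu t}B(t)\cos\xi .
$$
By (5.11), $\delta|v|=o(\varepsilon)$. Taylor's formula and (5.13) then give
$$
\|F_1(t)\|_t\le\delta\,(|v|+u+s)\big(C|W_\tau|+o(\varepsilon)\big).
$$
Since $\tilde\mu\ge\mu_0+g$, we also have
$$
\int_t^\infty e^{-\tilde\mu t'}(|v|+u+s)\,dt'\le C'e^{-gt}.\tag{5.14}
$$
Recall that $\delta e^{\tilde\mu\tau}=G/\varepsilon$. Splitting the next integral at $\tau/2$ and using (5.11) and (5.14), we find
$$
\int_0^\tau e^{\tilde\mu(\tau-t)}\|F_1\|_t\,dt\le\frac{C'}\varepsilon\big(e^{-\mu_0\tau/2}+e^{-g\tau/2}+o(\varepsilon)\big)=o(1).\tag{5.15}
$$

Let $\chi_0(t)=\int_0^te^{(t-t')\mathcal L}F_0(t')\,dt'$. Its coefficient along $e^+\cos\xi$ is $Ge^{-\mu(\tau-t)}$ times the expression defining $\ell_\Lambda(u)$, with the integral truncated at $t$. The omitted tail is at most $C'e^{-gt}$, by (5.14). Its coefficient along $e^-\cos\xi$ is bounded by
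$$
CGe^{-\mu\tau-\nu t}\int_0^t|B|\,dt'\le C'e^{-\mu(\tau-t)}e^{-gt}.
$$
Consequently,
$$
\chi_0(t)=e^{-\mu(\tau-t)}\big(G\ell_\Lambda(u)e^++\mathsf r(t)\big)\cos\xi,\qquad|\mathsf r(t)|\le C'e^{-gt}.\tag{5.16}
$$

*Step 4: the nonlinear remainder.* Put $\|\chi\|_*=\sup_te^{\tilde\mu(\tau-t)}\|\chi(t)\|_t$. On the ball $\|\chi-\chi_0\|_*\le\varrho$, formula (5.16) gives
$$
e^{\tilde\mu(\tau-t)}\|\chi(t)\|_t\le C\varrho+C'e^{-gt},\qquad \|\chi(t)\|_t\le C\varrho e^{-\tilde\mu(\tau-t)}+o(\varepsilon).
$$
We have $F_2[0]=0$. If each of $\chi,\tilde\chi$ lies in this ball or is zero, then
$$
\|F_2[\chi]-F_2[\tilde\chi]\|_t\le n(t)\|\chi-\tilde\chi\|_t,\qquad n(t)=C\big(|W_\tau|+\varepsilon+\delta u+\varrho e^{-\tilde\mu(\tau-t)}\big).
$$
By (5.11),
$$
\int_0^\tau n\,dt\le C\varrho+o(1),\qquad \int_0^\tau n\,e^{-gt}dt=o(1).
$$
Consider the map
$$
\chi\mapsto\chi_0+\int_0^te^{(t-t')\mathcal L}\big(F_1+F_2[\chi]\big)(t')\,dt'.
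$$
By (5.12), its Lipschitz constant for $\|\cdot\|_*$ is at most $C\varrho+o(1)$. By (5.15), the distance of its values from $\chi_0$ is at most
$$
o(1)+C\int_0^\tau n(t)\big(C\varrho+C'e^{-gt}\big)\,dt\le C\varrho^2+o(1).
$$
For small $\varrho_0$ and $\delta$, it is a contraction of the ball into itself. By uniqueness for (5.1), its fixed point gives the solution $y$.

Finally, $\|y^*(\tau)+\delta v(\tau)\|_\tau\le\varrho^2+o(1)$. Together with (5.16) and $\|\chi-\chi_0\|_*\le C\varrho^2+o(1)$, this proves (ii). $\square$

### 5.4. Survival of an excited pattern

**Lemma 5.5.** *One can fix $\varrho\in(0,\varrho_0]$, decrease $\lambda_0$, and find $\delta_0,t_1>0$ so that the following holds. Let $\lambda$ satisfy (5.2), let $\Lambda\in K$, and let $U\ge0$ with $\|U\|\le\delta_0$. Suppose that a solution under $(U,0)$ satisfies*
$$
\|y(0)-\alpha e^+\cos\xi\|_{C^2}\le C_0\varrho^2,\qquad \varrho\le|\alpha|\le2\varrho .
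$$
*Then the mean of $\phi(t)$ is at least $c_0$ for all $t\ge t_1$, where $c_0>0$ depends only on $\lambda$ and the other coefficients.*

**Proof.** *Step 1: the initial state.* Let $P_0=\max\phi(0)=\bar\phi+q|\alpha|+O(\varrho^2)$. By (5.3),
$$
\min\sigma(0)=\bar\sigma-\frac cr|\alpha|+O(\varrho^2),\qquad \sigma_e(P_0)=\bar\sigma-\frac c{\bar\gamma}|\alpha|+O(\varrho^2).
$$
Since $r\ge r(0)>\bar\gamma$, we can fix $\varrho$ so small that
$$
P_0\ge\bar\phi+q\varrho/2,\qquad \min\sigma(0)\ge\sigma_e(P_0),\qquad \bar\phi/2\le\phi(0)<1,
$$
and that $\sigma(0)$ takes values in $I$.

*Step 2: growth of the crest.* Let $(\phi^0,\sigma^0)$ be the solution with the same initial state and $\lambda=U=S=0$. Put $P(t)=\max_\xi\phi^0(t,\xi)<1$ and $\bar P(t)=\max_{[0,t]}P$.

As $\sigma_e$ is decreasing, the constant $\sigma_e(\bar P(t))$ is a subsolution of the nutrient equation on $[0,t]$. Hence $\sigma^0(t)\ge\sigma_e(\bar P(t))$. The function $P$ is Lipschitz, and its derivative equals $\phi^0_t$ at a maximum point for almost every $t$. It follows that
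$$
P'\ge2MP(1-P)\big(H(\bar P)-2(\bar P-P)\big).
$$
The right-hand side is positive near every time at which $P=\bar P>\bar\phi$. By continuation from $t=0$, $P$ is increasing and
$$
P'\ge2MP(1-P)H(P).
$$
Thus $P$ exceeds any prescribed level below $1$ within a time that is uniform over the initial states considered.

Since $H(1)=1+3m(\sigma_c)>0$, we can choose $\psi_*>0$ with
$$
c_2:=2M\tanh(\psi_*/2)+6Mm(\sigma_c)>0 .
$$
If $m(\sigma_c)>0$, we take $\psi_*=1/(3m(\sigma_c))$. Fix a uniform time $t_1$ at which $\log\frac P{1-P}\ge\psi_*+2$.

By Lemma A.1, $\phi^0(t_1)$ is uniformly bounded in $C^2$, and
$$
\|\phi(t_1)-\phi^0(t_1)\|_\infty\le C(\lambda_0+\delta_0).
$$
Also $\phi^0(t_1)\ge\frac12\bar\phi e^{-4Mt_1}$. Set $\psi=\log\frac\phi{1-\phi}$. For small $\lambda_0$ and $\delta_0$, there are a point $\xi_0$ and uniform constants $l_0\in(0,1)$ and $C_1$ such that
$$
\psi(t_1,\xi)\ge\psi_*+1\ \text{ for }|\xi-\xi_0|\le l_0,\qquad \psi(t_1,\cdot)\ge-C_1.\tag{5.17}
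$$

*Step 3: persistence.* We use $\sigma\ge\sigma_c$ and the inequality
$$
\int_{t_1}^t(k-6MU)\,dt'\ge k(t-t_1)-6M\delta_0\sqrt{t-t_1}\ge-\frac{9M^2\delta_0^2}{k}\qquad(k>0).\tag{5.18}
$$

If $\lambda=0$, then
$$
\psi_t=2M\tanh(\psi/2)+6M(m(\sigma)-U).
$$
This is at least $c_2-6MU$ while $\psi\ge\psi_*$. For small $\delta_0$, (5.17) and (5.18) give $\psi>\psi_*$ on $|\xi-\xi_0|\le l_0$ for all $t\ge t_1$.

If $\lambda>0$ and $m(\sigma_c)>0$, extend the solution periodically to the line and use the variable $X=(2M/(\lambda\Lambda))^{1/2}(\xi-\xi_0)$. Then
$$
\psi_t=2M\psi_{XX}+2M\tanh(\psi/2)(1-\psi_X^2)+6M(m(\sigma)-U).\tag{5.19}
$$
Define
$$
\Phi(X)=\begin{cases}X^2/(4\psi_*),&|X|\le2\psi_*,\\ |X|-\psi_*,&|X|>2\psi_*,\end{cases}
\qquad \Psi(t)=\psi_*+1+\int_{t_1}^t\big(3Mm(\sigma_c)-6MU\big)\,dt'.
$$
By (5.18), $\Psi\ge\psi_*$ if $\delta_0$ is small.

We claim that $\Psi(t)-\Phi(X)$ is a subsolution of (5.19). It is nonnegative wherever $|\Phi'|<1$, and $|\Phi'|=1$ elsewhere. So the middle term in (5.19) is nonnegative. Moreover $\Phi\in C^{1,1}$ and $2M\Phi''\le3Mm(\sigma_c)$, which proves the claim.

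By (5.17), this subsolution lies below $\psi$ at time $t_1$ if $\lambda_0$ is small. We apply the comparison principle in the bounded variable $\phi$, treating $\sigma$ as a given coefficient. It gives $\psi\ge0$ on $|X|\le2\psi_*$ for all $t\ge t_1$.

In both cases $\phi\ge1/2$ on an interval whose length has a positive lower bound independent of $t\ge t_1$, $U$ and $\Lambda\in K$. $\square$

**Proof of Proposition 5.1.** The set $\{u\in L^2(0,\infty):u\ge0,\ \|u\|\le N\}$ is weakly compact. By Lemma 5.3, it is covered by the relatively weakly open sets
$$
\{u:\varrho<G|\ell_\Lambda(u)|<2\varrho\},\qquad\Lambda\in K,\quad G>0 .
$$
Select a finite subcover, with parameters $(\Lambda_i,G_i)$. Take $\delta\le\min\{S_{\max},1/N,\delta_0/N\}$ so small that Lemma 5.4 applies to each pair. That lemma provides the initial data, times $\tau_i$, and assertion (i).

Given $U=\delta u$, choose a set of the subcover containing $u$. By Lemma 5.4(ii), Lemma 5.5 applies to the corresponding solution from time $\tau_i$ on. This proves (ii) with $T_0=t_1+\max_i\tau_i$. $\square$

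### 5.5. Proof of Theorem 4.2

Choose $N'\ge1$ with
$$
\min\{N',\,k_6N'^2/2\}>N(1+k_7/2).\tag{5.20}
$$
We apply Proposition 5.1 with $N'$ in place of $N$. If $m(\sigma_c)>0$, we use the actual diffusivity $\lambda\le\lambda_0$. Otherwise we use diffusivity zero. Let $n$ be the number of periodic problems obtained.

Choose balls $O_1,\dots,O_n$ of equal volume with disjoint closures in $\Omega_0$. On $\Omega=R\Omega_0$ set
$$
(\phi_0,\sigma_0)(x)=\begin{cases}(\phi_0^i,\sigma_0^i)(\sqrt{\Lambda_i}\,x_1),&x\in RO_i,\\ (0,\sigma_h),&\text{elsewhere}.\end{cases}
$$
The constant pair $(0,\sigma_h)$ solves (2.1)–(2.2) for all controls. Write $V(t)=|\Omega|^{-1}\int_\Omega\phi(t)$ and put
$$
c_3=\frac{c_0|O_1|}{2|\Omega_0|},\qquad \epsilon=\frac{c_3^2}{16N'}<\frac14 .
$$
Choose $T\ge1$ so large that $\epsilon T\ge T_0$ and $e^{-\gamma_pT/4}\le1/2$. We also require that $\phi^i\le\epsilon/2$ for all $i$ and all $t\ge\epsilon T$ under $(0,\delta s)$.

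We can arrange that $V(t)$ differs from
$$
\sum_{i=1}^n\frac{|O_i|}{|\Omega_0|}\,\frac1{2\pi}\int_0^{2\pi}\phi^i(t,\xi)\,d\xi
$$
by at most $\min\{\epsilon/2,c_3\}$, uniformly for $t\le T$, $U\ge0$ with $\|U\|\le1$, and $0\le S\le S_{\max}$. If the proposition was applied with diffusivity zero, Lemma A.1 first allows us to replace zero by any $\lambda\le\lambda_N$ at half of this error. This is the only place where the restriction on $\lambda$ depends on $N$. We then take $R$ large and use Lemma A.2. Here we also use that the mean of a bounded periodic function over $RO_i$ differs from its mean over a period by $O(1/R)$.

Extending controls by zero after $T$, we obtain on $[\epsilon T,T]$
$$
V\le\epsilon\ \text{ under }(0,\delta s),\qquad V\ge c_3\ \text{ under every }(U,0)\text{ with }\|U\|\le N'\delta .
$$

To compare the costs, note that $|\Omega|V^2\le\int_\Omega\phi^2\le|\Omega|V$. By (2.3), the normalized PSA excess
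$$
\Pi(t)=\frac{\gamma_p}{\alpha_{ch}|\Omega|}\Big(\int_\Omega p(t)\,dx-p_\Omega\Big)
$$
solves $\Pi'=\gamma_p(V-\Pi)$ with $\Pi(0)=0$. Thus $\Pi\ge0$ and $\|\Pi\|\le\|V\|$. Under the monotherapies considered, $\Pi\ge c_3/2$ on $[T/2,T]$. These facts give the following bounds.

| Quantity | Under $(0,\delta s)$ | Under $(U,0)$ with $\lVert U\rVert\le N'\delta$ |
|---|---|---|
| $2\mathcal C_1/\lvert\Omega\rvert$ | $\le2\epsilon T$ | $\ge c_3^2T/2$ |
| $2\mathcal C_2/\lvert\Omega\rvert$ | $\le\epsilon$ | $\ge c_3^2$ |
| $\mathcal C_3/\lvert\Omega\rvert$ | $\le\epsilon$ | $\ge c_3$ |
| $\lVert\Pi\rVert^2$, a fixed multiple of $\mathcal C_4$ | $\le2\epsilon T$ | $\ge c_3^2T/8$ |

By the choice of $\epsilon$, each of $\mathcal C_1,\dots,\mathcal C_4$ is at least $N'$ times larger under such a monotherapy than under $(0,\delta s)$.

All four terms are positive under $(0,\delta s)$, by the strong maximum principle. We can therefore scale $\mathbf k$ so that $\sum_{i\le4}k_i\mathcal C_i=\delta^2$ for this therapy. Then
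$$
J(0,\delta s)=(1+k_7/2)\,\delta^2 .
$$
A monotherapy with $\|U\|\le N'\delta$ costs at least $N'\delta^2$. Any other monotherapy costs at least $k_6N'^2\delta^2/2$. The theorem follows from (5.20). $\square$

## 6. Application to the published parameters

We use the numerical values of [3, Table 1]: $\gamma_h=2$, $\gamma_c=17$, $S_h=2$ and $S_c=2.75$. In the notation of that paper,
$$
m_0=m_{ref}\frac{\rho+A}2,\qquad L\sigma_r=m_{ref}\frac{\rho-A}\pi,
$$
with $m_{ref}=0.0755$, $\rho=1$ and $A=-1.37/2.10$. The table does not list $\sigma_l$ and $\sigma_r$. We take $\sigma_l=0.4$ and $\sigma_r=0.0667$ from [6, Appendix C].

### 6.1. Distributed therapies

Here $\Gamma^2=120$ and $L<0.597$, so
$$
\kappa<0.003\,k_6/k_7 .
$$
With equal penalties and the allowance (2.5), omitting the antiangiogenic drug raises the optimal cost by at most $0.3\%$, for every domain, horizon, initial state and target. When the cytotoxic ceiling is inactive, Corollary 3.3 gives $\|S^*\|\le0.055\,\|U^*\|$.

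Since $\sigma_e(8/35)=\sigma_l$, Theorem 3.4 applies with $\kappa_{8/35}>0.93\,\kappa$. So even for this particular kinetics, a bound uniform in the diffusivities and the data cannot improve $\kappa$ by more than $7\%$.

### 6.2. Systemic therapies

We verify (H). First, $\sigma_c=2.75/17<1=\sigma_h$. Next, $m$ takes values in $(-0.05,\,0.0755)$. Hence $H(0)<0<H(1)$, and every zero of $H$ satisfies $\theta>0.386$. At such a zero,
$$
|\sigma_e'(\theta)|=\frac{28.5}{\gamma(\theta)^2}<0.47,\qquad H'(\theta)>2-1.41\,L>0 .
$$
The zero is therefore unique and simple, and Theorem 4.2 applies.

This verification does not use the value of $\sigma_l$. The additional condition $m(\sigma_c)>0$ holds, for example, if $\sigma_l\le\sigma_c$. It fails for $\sigma_l=0.4$, so in that case the range of $\lambda$ given by our theorem depends on $N$.

## 7. Conclusions

For distributed therapies, the suggestion in [3] that the cytotoxic drug suffices has a rigorous quantitative form. With the allowance (2.5), the loss is at most the factor $1+\kappa$, which is optimal in the sense of Theorem 3.4. For systemic therapies with a tumor-free target, the same guarantee holds for nondepleting tumors whose initial nutrient lies in $I$. Under (H), no guarantee is uniform in the tumor diffusivity and the data, whatever the drug penalties.

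The counterexamples do not contradict the computations in [3], which concern one tumor over one treatment cycle. They use finely prepared initial states near the threshold, small doses, long horizons and large domains. They limit what can be proved for the model in general and make no claim about typical patients.

The restriction on $\lambda$ in Theorem 4.2 is not quantified, and we do not claim that it includes the value used in [3]. It also remains open whether one diffusivity can serve for all $N$ when $m(\sigma_c)\le0$, and whether the constant in Theorem 4.1 is optimal.

## Appendix A. Two stability estimates

In both lemmas we assume (H). The controls are systemic and nonnegative, the cytotoxic controls have $L^2$ norm at most $1$, and $S\le S_{\max}$. All solutions take values in $[0,1]\times[0,\sigma_h]$.

**Lemma A.1.** *Let $\Lambda\in K$. Let $(\phi,\sigma)$ solve (5.1) with diffusivity $\lambda\ge0$ and controls $(U,S)$. Let $(\phi^0,\sigma^0)$ solve it with tumor diffusivity zero, controls $(U^0,S)$, and the same $C^2$ initial datum. Then, for $t\le T$,*
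$$
\|\phi^0(t)\|_{C^2}\le C,\qquad \|\phi(t)-\phi^0(t)\|_\infty\le C\big(\lambda+\|U-U^0\|\big).
$$
*The constant depends only on $T$, a bound for the $C^2$ norm of the datum, and the coefficients other than $\lambda$.*

**Proof.** The periodic heat semigroup, including the case of zero diffusivity, is a contraction in the maximum norm and commutes with $\partial_\xi$. On the invariant rectangle, the first two derivatives of the reaction terms with respect to $(\phi,\sigma)$ are bounded by $C(1+U(t)+U^0(t))$. This function has a uniformly bounded integral over $(0,T)$.

Duhamel's formula and Gronwall's lemma bound the first and then the second derivatives of $(\phi^0,\sigma^0)$. This pair solves the system of $(\phi,\sigma)$ up to a residual bounded by
$$
\lambda\Lambda\|\phi^0_{\xi\xi}\|_\infty+C|U-U^0|.
$$
A further application of Gronwall's lemma gives the second estimate. $\square$

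**Lemma A.2.** *Let $\lambda>0$ and $R\ge1$. Let $O$ be one of the balls $O_i$, or the complement of their closures in $\Omega_0$. Let $(\phi,\sigma)$ be a state on $R\Omega_0$. Let $(\tilde\phi,\tilde\sigma)$ solve (2.1)–(2.2) on $\mathbb R^d$, with the same controls and the same initial values on $RO$. Then*
$$
\sup_{t\le T}\int_{RO}|\phi-\tilde\phi|^2\,dx\le CR^{d-1},
$$
*where $C$ is independent of $R$ and of the controls.*

**Proof.** Put $e=(\phi-\tilde\phi,\sigma-\tilde\sigma)$ and $\chi(x)=\min\{1,\operatorname{dist}(x,\mathbb R^d\setminus RO)\}$. We test the equations for $e$ by $\chi^2e$ and use
$$
-\nabla e_i\cdot\nabla(\chi^2e_i)\le|\nabla\chi|^2e_i^2 .
$$
This gives
$$
\frac d{dt}\int\chi^2|e|^2\le C(1+U(t))\int\chi^2|e|^2+C\int|\nabla\chi|^2|e|^2 .
$$
The function $e$ is uniformly bounded, and the part of $RO$ where $\chi<1$ has measure $O(R^{d-1})$. Since $\chi e(0)=0$, Gronwall's lemma completes the proof. $\square$
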